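# A Distributional Formula for Bayes-Optimal Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes-optimal learning curve of a Gaussian process model gives the least error that any method can achieve from a given number of examples. For classification and other non-Gaussian likelihoods, exact curves have been proved when the features are Gaussian or can be replaced by Gaussians. For general inputs, the replica method suggests formulas with a separate order parameter at every point.

We prove such a formula under two moment conditions on the kernel. The feature coordinates may be arbitrarily dependent, and the likelihood need not be log-concave, smooth or noisy. One minimization over covariance matrices gives the mutual information. Its minimizer gives the law of the Bayes prediction at individual test points, at almost all sample sizes. The proof adopts the viewpoint of distributional data valuation: it fixes a point and studies its expected marginal contribution to a random data set of random size.

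## 1 Introduction

How much can be learned from $n$ labeled examples? A standard way to make this question precise is to draw the target from a Gaussian process, $u(z)=\langle\theta,x(z)\rangle$ with $\theta\sim N(0,\mathrm{Id})$, and to pass its values through a channel. This covers kernel classification, random-feature models and phase retrieval. We would like to know the information $I_n$ that the sample carries about $\theta$, and the error of the best predictor.

An exact answer depends on the prior, the channel and the input distribution. Existing theory handles very general channels, but it needs inputs that behave like Gaussian vectors. All test points then have the same posterior variance. This fails as soon as some regions of the input space are learned before others, and Section 4 gives an example where the Gaussian answer is wrong by a constant per label.

Malzahn and Opper [MO02] proposed a replica calculation for general inputs, with order parameters that are functions of the input. To our knowledge, it has remained open whether a formula of this kind is exact for Bayes-optimal learning with a general channel. We show that it is, provided independent examples have nearly orthogonal features.

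### Our contributions

**Conceptual.** Ghorbani, Kim and Zou [GKZ20] value a fixed point by its expected marginal contribution to an i.i.d. sample of random size. We apply this idea with mutual information as the potential. Existing proofs get a central limit theorem from the randomness of the test point, which is why they need an input model. In Section 2, we get one at a *fixed* point, whenever marginal contributions are stable under a little extra information.

**Analytic.** In Section 3, we prove that
$$I_n=\min_{0\prec Q\preceq \mathrm{Id}}\Big\{n\,\mathbb E_z J_z(x^\top Qx)+\tfrac12\operatorname{tr}(Q-\mathrm{Id}-\log Q)\Big\}+o(n),$$
where $J_z$ is an explicit scalar function determined by the channel. The minimizer also determines the Bayes risk, point by point, for every bounded loss.

**Applied.** In Section 4, we show that a given covariance is most informative when the features behave like Gaussians. We also treat real-valued labels, and polynomial kernels at polynomial sample sizes.

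### Related works

The closest result is due to Barbier et al. [BKM+19], who prove the replica formula for designs with independent entries. They allow general product priors, whereas our prior is Gaussian. Maillard et al. [MLKZ20] treat linear images of Gaussian designs under a Gaussian prior. Xu et al. [XMZK25] prove universality for matrix sensing, assuming a central limit theorem over the inputs. In these settings one posterior variance serves for all typical test points.

For empirical risk minimization, Gaussian universality is proved in [HL23, MS22], and its breakdown is studied in [WHL+25, YLTL26]. Those works concern minimizers rather than the Bayes posterior, which may have many modes.

Several of our tools are borrowed. The link between mutual information and cumulative risk is classical [HO97]. Trading data for a Gaussian side channel, and the concavity of $J_z$, come from [BKM+19]. Obtaining concentration at the optimizer of a variational problem comes from the Hamilton–Jacobi approach of Mourrat and coauthors [CMX22]. The noisy copy in Lemma 2.7 is inspired by Latała's chaos estimates [Lat06] and Eldan's gradient complexity [Eld18].

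## 2 Distributional Values of Labels

### Preliminaries

A point $z\sim\mathcal D$ has a feature vector $x=x(z)\in\mathbb R^d$ with $\|x\|\le1$, and a channel $P_z(\cdot\mid u)$ on a fixed finite label set $\mathcal Y$. Let $\theta\sim N(0,\mathrm{Id})$ and $u(z)=\langle\theta,x\rangle$. Given $\theta$ and the points, labels $y_z\sim P_z(\cdot\mid u(z))$ are independent. The distribution, the channels and the finite dimension $d$ may depend on $n$, and limits are taken as $n\to\infty$.

Logarithms are natural, and $g,g'$ denote fresh standard Gaussians. We write
$$\mu=n\mathcal D,\qquad A_\varphi=\int\varphi(z)\,xx^\top d\mu,\qquad \Lambda=A_1,\qquad \langle v,w\rangle_A=v^\top Aw.$$

**Definition 2.1 (Near-orthogonality).** The features are *nearly orthogonal* if, for a constant $K$ and independent $z,z'\sim\mathcal D$,
$$\Lambda\preceq K\,\mathrm{Id},\qquad \kappa:=n\,\mathbb E\langle x,x'\rangle^4\to0.$$

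The first condition gives $\iint\langle x,x'\rangle^2d\mu\,d\mu\le Kn$, and $\|\int fx\,d\mu\|^2\le Kn$ whenever $|f|\le1$. Given the first, the second holds if the kurtosis of $\langle x,x'\rangle$ is $o(n)$. We assume near-orthogonality throughout Sections 2 and 3.

**Definition 2.2 (Tame channels).** The channels are *$B$-regular* if every $P_z(y\mid u)$ is at least $1/B$ and is $B$-Lipschitz in $u$. They are *tame* if for every $\varepsilon>0$ there are $B$-regular channels $\tilde P_z$, with $B$ independent of $n$, such that
$$\mathbb E_{z,\theta}\,\mathrm{TV}\big(P_z(\cdot\mid u(z)),\tilde P_z(\cdot\mid u(z))\big)\le\varepsilon.$$

Uniformly Lipschitz channels are tame, by mixing with the uniform distribution. When $\|x\|=1$, every fixed measurable channel is tame, by first smoothing in $u$. This includes noiseless signs.

We can couple $y_z$ to a label $\tilde y_z$ from $\tilde P_z$ so that they differ with average probability at most $\varepsilon$. By Fano's inequality,
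$$\mathbb E_z\big[H(y_z\mid\tilde y_z)+H(\tilde y_z\mid y_z)\big]\le\varepsilon',\qquad \varepsilon'\to0\text{ as }\varepsilon\to0.\tag{1}$$

### 2.1 The value of a label

For a multiset $S$ of points, let $U(S)=I(\theta;\text{labels of }S)$, so that $I_n=\mathbb E_{S\sim\mathcal D^n}U(S)$. The marginal contribution $U(S\cup\{z\})-U(S)$ is the excess log-loss of the Bayes predictor at $z$. The distributional Shapley value [GKZ20] and its efficiency identity are
$$\nu(z)=\mathbb E_{k\sim[n],\,S\sim\mathcal D^{k-1}}\big[U(S\cup\{z\})-U(S)\big],\qquad I_n=n\,\mathbb E_z\nu(z).$$

**Example: a scalar experiment.** For $0\le\chi\le\|x\|^2$, write $u=\omega+\sqrt\chi\,g$ with $\omega\sim N(0,\|x\|^2-\chi)$, and suppose the learner knows only $\omega$. Let $\pi_z^\chi$ be the conditional distribution of $y_z$ given $\omega$. It is a random point of the simplex. The marginal contribution of the label is
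$$J_z(\chi)=I(u;y_z\mid\omega).$$

**Lemma 2.3.** *The function $J_z$ is continuous and nondecreasing. For $\chi\le\chi'$, there is a coupling with $\mathbb E\,\mathrm{KL}(\pi_z^\chi\|\pi_z^{\chi'})=J_z(\chi')-J_z(\chi)$. For $B$-regular channels, $J_z$ is concave with slope at most $B^4/2$.*

The proof is in Appendix A.

To connect this example to the full problem, we randomize the sample size and add side information. For $t\in[0,1]$ and a bounded function $r\ge0$, let $\mathcal O(t,r)$ consist of a labeled Poisson sample of intensity $t\mu$ together with $W_r=A_r^{1/2}\theta+g$. Define
$$\mathcal I(t,r)=I(\theta;\mathcal O),\qquad \Delta_{t,r}(z)=I(\theta;y_z\mid\mathcal O),$$
$$Q_{t,r}=\mathbb E\operatorname{Cov}(\theta\mid\mathcal O),\qquad\chi_{t,r}(z)=x^\top Q_{t,r}x.$$
Differentiating the Poisson weights gives the continuous form of efficiency,
$$\partial_t\mathcal I(t,r)=\int\Delta_{t,r}\,d\mu.\tag{2}$$

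We use the matrix I-MMSE theorem [RPD18]. For any $\theta$ with finite fourth moments, the map $R\mapsto I(\theta;R^{1/2}\theta+g)$ is concave on positive semidefinite matrices, with continuous gradient $\frac12\mathbb E\operatorname{Cov}(\theta\mid R^{1/2}\theta+g)$. Independent observations with matrices $R$ and $R'$ are equivalent to one with $R+R'$, so the gradient is nonincreasing in the semidefinite order. Applying this conditionally on the labeled sample gives
$$\mathcal I(t,r')\le\mathcal I(t,r)+\tfrac12\int(r'-r)\chi_{t,r}\,d\mu.\tag{3}$$
Thus $\chi_{t,r}(z)/2$ is the marginal value of a faint Gaussian measurement at $z$.

### 2.2 Stability of distributional values

In this subsection the channels are $B$-regular, with $B$ fixed.

**There are few ways to reweight the data.** Near-orthogonality makes the family of matrices $A_\varphi$ small.

**Lemma 2.4.** *There is a finite set $\mathcal N\subseteq\{A_\varphi:0\le\varphi\le1\}$, containing $\Lambda$, with $\log|\mathcal N|=o(n)$, such that every such $A_\varphi$ is within Frobenius distance $o(\sqrt n)$ of $\mathcal N$, uniformly in $\varphi$.*

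*Proof.* Let $\mathsf T$ be the operator on $L^2(\mu)$ with kernel $\langle x,x'\rangle^2$. Then $\langle\varphi,\mathsf T\varphi\rangle=\|A_\varphi\|_F^2$ and $\|\mathsf T\|_{HS}^2=n\kappa$. The Schur test gives $\|\mathsf T\|\le K$.

Put $\epsilon=(\kappa+1/n)^{1/8}$. At most $n\epsilon^4$ eigenvalues exceed $\epsilon^2$. Choose a maximal family of functions $0\le\varphi\le1$ whose projections on the corresponding eigenspace are $\epsilon\sqrt n$-separated. It has at most $(1+2/\epsilon)^{n\epsilon^4}$ members. Every $\varphi$ has a member $\varphi'$ with $\|A_\varphi-A_{\varphi'}\|_F^2\le(K+1)\epsilon^2n$. Finally, add $\Lambda$. ∎

From now on, let $\ell=\log(2|\mathcal N|+2)$ and $s=(\ell/n)^{1/4}$, so that $s\to0$.

**Definition 2.5 (Stability).** A sequence $(t,r)=(t_n,r_n)$, with $r_n$ uniformly bounded, is *stable* if
$$\rho(t,r):=\mathbb E_z\big[\chi_{t,r}(z)-\chi_{t,r+s}(z)\big]\to0.$$

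Let $\theta^1,\theta^2,\dots$ be conditionally independent draws from the posterior given $\mathcal O=\mathcal O(t,r)$. Each is marginally $N(0,\mathrm{Id})$, and we may take $\theta^1=\theta$.

**Stable values give concentrated overlaps.** This one scalar condition controls $e^{o(n)}$ overlaps simultaneously.

**Lemma 2.6.** *Let $(t,r)$ be stable, and let $\mathcal A$ be a deterministic family of at most $|\mathcal N|$ matrices with $0\preceq A\preceq\Lambda$. For all $a,b$,*
$$\mathbb E\max_{A\in\mathcal A}\big|\langle\theta^a,\theta^b\rangle_A-\mathbb E\langle\theta^a,\theta^b\rangle_A\big|=o(n).$$

*Proof.* Enlarge $\mathcal A$ to contain $0$ and be closed under $A\mapsto\Lambda-A$. Then $|\mathcal A|\le e^\ell$. We repeatedly use the fact that $\mathbb E\max_A X_A\le\ell+c$ if $\log\mathbb Ee^{X_A}\le c$ for every $A$. The case $a=b$ follows at once from the Gaussian bound
$$\log\mathbb Ee^{\lambda(\|\theta\|_A^2-\operatorname{tr}A)}\le2Kn\lambda^2\qquad(|\lambda|\le1/(4K)).$$

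Write $Q=Q_{t,r}$. For each $A$, consider an extra observation $W'=(sA)^{1/2}\theta+g'$ and its information density
$$\iota_A=\log\frac{p(W'\mid\theta)}{p(W'\mid\mathcal O)}.$$
The I-MMSE theorem and $A\preceq\Lambda$ give
$$\mathbb E\iota_A\ge\tfrac s2\operatorname{tr}(AQ_{t,r+s})\ge\tfrac s2\big(\operatorname{tr}(AQ)-n\rho\big).\tag{4}$$
Appendix B shows that, for constants $c,C$ depending only on $B$ and $K$,
$$\log\mathbb Ee^{\lambda(\iota_A-\mathbb E\iota_A)}\le Cn\lambda^2\qquad(|\lambda|\le c).\tag{5}$$

Let $v$ be any guess for $\theta$, computed from $\mathcal O$ and independent randomness, with $\mathbb E\|\theta-v\|_\Lambda^2=O(n)$. Let $q$ be the density of $N((sA)^{1/2}v,\mathrm{Id})$. Put $h=(sA)^{1/2}(\theta-v)$ and $\lambda=s^2$. The variables
$$X_A=\log\frac{q(W')}{p(W'\mid\mathcal O)},\qquad N_A=\lambda\langle h,g'\rangle-\tfrac{\lambda^2}2\|h\|^2$$
satisfy $\mathbb Ee^{X_A}=\mathbb Ee^{N_A}=1$. Since $\iota_A=X_A+\frac12\|h\|^2+\langle h,g'\rangle$, we have
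$$\mathbb E\iota_A-\tfrac12\|h\|^2=(\mathbb E\iota_A-\iota_A)+X_A+N_A/\lambda+\tfrac\lambda2\|h\|^2.$$
The expected maximum of the right side over $A$ is $O(\ell/\lambda+n\lambda)=O(ns^2)$. Dividing by $s/2$ and using (4),
$$\mathbb E\max_A\big[\operatorname{tr}(AQ)-\|\theta-v\|_A^2\big]\le n\rho+O(ns)=o(n).\tag{6}$$

Let $m=\mathbb E[\theta\mid\mathcal O]$, $e^a=\theta^a-m$ and $D_A=\|e^1\|_A^2-\operatorname{tr}(AQ)$. Taking $v=m$ in (6) bounds $\mathbb E\max_A(-D_A)$. Since $D_A=D_\Lambda-D_{\Lambda-A}$ and $\mathbb ED_\Lambda=0$, the same bound holds for $\mathbb E\max_AD_A$. Both maxima are nonnegative, so $\mathbb E\max_A|D_A|=o(n)$.

Next take $v=m+\alpha w$, with $w\in\{m,e^2\}$ and $\alpha$ a fixed number of either sign. Then
$$2\alpha\langle e^1,w\rangle_A=D_A+\big[\operatorname{tr}(AQ)-\|\theta-v\|_A^2\big]+\alpha^2\|w\|_A^2.$$
As $\mathbb E\|w\|_\Lambda^2\le n$, this gives $\mathbb E\max_A|\langle e^1,w\rangle_A|\le|\alpha|n+o(n)$. Since $\alpha$ is arbitrary, the left side is $o(n)$. To finish, expand
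$$\langle\theta^1,\theta^2\rangle_A=\|\theta^1\|_A^2-\|e^1\|_A^2-\langle m,e^1\rangle_A+\langle m,e^2\rangle_A+\langle e^1,e^2\rangle_A.\qquad∎$$

**Concentrated overlaps give Gaussian predictions.** The variables $u^a(z)=\langle\theta^a,x\rangle$ are individually Gaussian. We show that, for most fixed $z$, they are nearly jointly Gaussian.

**Lemma 2.7.** *Let $(t,r)$ be stable. Fix $k$ and $\xi\in\mathbb R^k$, and put $h_z=\sum_a\xi_au^a(z)$. Then*
$$\int\big|\mathbb Ee^{ih_z}-e^{-\mathbb Eh_z^2/2}\big|\,d\mathcal D(z)\to0.$$

*Proof.* Fix $\alpha>0$, and let $\Pi$ project on the eigenvectors of $\Lambda$ with eigenvalue at least $\alpha$. Its rank is at most $n/\alpha$. In Steps 1 and 2, replace $x$, $\theta^a$ and each $A\in\mathcal N$ by $\Pi x$, $\Pi\theta^a$ and $\Pi A\Pi$, and work in dimension $O(n)$. Lemma 2.6 still applies, because $\Pi A\Pi\preceq\Lambda$. Projection increases neither the error in Lemma 2.4 nor $n\kappa=\|\int x^{\otimes4}d\mu\|^2$.

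*Step 1: reduction to a Stein identity.* We will show that, for each $a$,
$$\mathcal E_a(z,\xi):=\mathbb E[u^ae^{ih_z}]-i\,\mathbb E[u^ah_z]\,\mathbb Ee^{ih_z}\quad\text{satisfies}\quad\int|\mathcal E_a|\,d\mu=o(n).\tag{7}$$
This suffices for the projected variables. Indeed, $\psi(\lambda)=\mathbb Ee^{i\lambda h_z}$ solves $\psi'=-\lambda\mathbb E[h_z^2]\psi+i\sum_a\xi_a\mathcal E_a(z,\lambda\xi)$. Hence
$$\big|\psi(1)-e^{-\mathbb Eh_z^2/2}\big|\le\sum_a|\xi_a|\int_0^1|\mathcal E_a(z,\lambda\xi)|\,d\lambda,$$
and dominated convergence applies.

Choose deterministic phases $\beta_z$ with $e^{i\beta_z}\mathcal E_a=|\mathcal E_a|$, and put $f_z(h)=\cos(h+\beta_z)$. Define
$$\vartheta=\sum_b\xi_b\theta^b,\qquad\Gamma=\mathbb E[\vartheta\,\theta^{a\top}],\qquad V=\int f_z(h_z)\,x\,d\mu,\qquad M=\int f_z'(h_z)\,xx^\top d\mu.$$
Taking real parts gives $\int|\mathcal E_a|\,d\mu=\mathbb E\langle\theta^a,V\rangle-\mathbb E\operatorname{tr}(M\Gamma)$.

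By Lemma 2.4, there is a random $\hat M\in\{2A-\Lambda:A\in\mathcal N\}$ with $\|M-\hat M\|_F=o(\sqrt n)$. Since $\|\Gamma\|\le\|\xi\|_1$, we have $\|\Gamma\|_F=O(\sqrt n)$. Lemma 2.6 now gives
$$\mathbb E\langle\theta^a,\hat M\vartheta\rangle=\mathbb E\operatorname{tr}(\hat M\Gamma)+o(n)=\mathbb E\operatorname{tr}(M\Gamma)+o(n).$$
It remains to show that $T=V-\hat M\vartheta$ satisfies $\mathbb E\langle\theta^a,T\rangle=o(n)$. Note that $\mathbb E\|T\|^2=O(n)$.

*Step 2: recovering $T$ from a very noisy copy of $\vartheta$.* Fix a large $\sigma$, and set
$$\zeta=\vartheta+\sigma g,\qquad\tilde T=\int e^{\sigma^2\|x\|^2/2}f_z(\langle\zeta,x\rangle)\,x\,d\mu-\hat M\zeta.$$
Write $e^{i\sigma\langle g,x\rangle+\sigma^2\|x\|^2/2}=1+i\sigma\langle g,x\rangle+\eta(x)$. Then
$$\tilde T-T=\sigma(M-\hat M)g+\operatorname{Re}\int e^{i(h_z+\beta_z)}\eta(x)\,x\,d\mu.$$
A Gaussian integral gives
$$\mathbb E\,\eta(x)\overline{\eta(x')}=e^{\sigma^2\langle x,x'\rangle}-1-\sigma^2\langle x,x'\rangle,$$
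which is at most $\sigma^4e^{\sigma^2}\langle x,x'\rangle^2$ in absolute value. By Cauchy–Schwarz, $\iint|\langle x,x'\rangle|^3d\mu\,d\mu\le n\sqrt{K\kappa}$. Since $g$ is independent of the posterior draws,
$$\mathbb E\|\tilde T-T\|^2\le2\sigma^2\,\mathbb E\|M-\hat M\|_F^2+2\sigma^4e^{\sigma^2}n\sqrt{K\kappa}=o(n).\tag{8}$$

The vector $\tilde T$ is a function of $(\zeta,\hat M)$, and this pair reveals little about $\theta^a$. Any distribution has squared mean at most twice its relative entropy from $N(0,\mathrm{Id})$. Therefore
$$\mathbb E\big\|\mathbb E[\theta^a\mid\zeta,\hat M]\big\|^2\le2I(\theta^a;\zeta,\hat M)\le2I(\vartheta;\zeta)+2\ell\le\frac{\mathbb E\|\vartheta\|^2}{\sigma^2}+2\ell.$$
Cauchy–Schwarz and (8) give $|\mathbb E\langle\theta^a,T\rangle|\le Cn/\sigma+o(n)$, with $C$ independent of $\sigma$. Letting $\sigma\to\infty$ after $n\to\infty$ proves (7).

*Step 3: the remaining directions.* Return to the original space, and let $\theta_\perp=(\mathrm{Id}-\Pi)\theta$. Its law given $(\mathcal O,\Pi\theta)$ has expected relative entropy from the standard Gaussian at most
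$$I(\theta;\mathcal O)\le n\log|\mathcal Y|+\tfrac12\operatorname{tr}A_r=O(n).$$
Talagrand's inequality [Tal96] states that $W_2^2(\,\cdot\,,N(0,\mathrm{Id}))\le2\,\mathrm{KL}(\,\cdot\,\|N(0,\mathrm{Id}))$. It yields a standard Gaussian $\theta'_\perp$, independent of $(\mathcal O,\Pi\theta)$, with $\mathbb E\|\theta_\perp-\theta'_\perp\|^2=O(n)$. Consequently
$$\int\mathbb E\langle\theta_\perp-\theta'_\perp,x\rangle^2\,d\mathcal D=O(\alpha),$$
with a constant independent of $\alpha$.

Make this replacement in each posterior draw, independently given $\mathcal O$. The new $h_z$ is the projected one plus an independent Gaussian, so it satisfies the lemma. Undoing the replacement changes $\mathbb Ee^{ih_z}$ and $\mathbb Eh_z^2$ by $O(\sqrt\alpha)$ on average. Let $\alpha\to0$. ∎

For random points $\pi,\pi'$ of the simplex, let $W_1(\pi,\pi')$ be the Wasserstein distance between their laws in the $\ell_1$ metric.

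**Proposition 2.8.** *Let $(t,r)$ be stable, and let $\pi_z$ be the conditional distribution of $y_z$ given $\mathcal O(t,r)$. With $\chi=\chi_{t,r}(z)$,*
$$\mathbb E_zW_1(\pi_z,\pi_z^{\chi})\to0,\qquad\mathbb E_z\big|\Delta_{t,r}(z)-J_z(\chi)\big|\to0.$$

*Proof.* The vector $(u^a)_{a\le k}$ has the same covariance as $(\omega+\sqrt\chi\,g_a)_{a\le k}$. Laws on $\mathbb R^k$ with second moment at most $k$ form a $W_1$-compact set. On this set, the $L^1(N(0,\mathrm{Id}))$ distance between characteristic functions is a continuous metric, so it is uniformly equivalent to $W_1$. By Lemma 2.7, the two vectors are therefore $W_1$-close on average over $z$.

The average $\frac1k\sum_aP_z(\cdot\mid u^a)$ is a uniformly Lipschitz function of $(u^a)$. It approximates $\pi_z$ with expected $\ell_1$ error at most $\sqrt{|\mathcal Y|/k}$. The same holds in the scalar experiment. Letting $k\to\infty$ proves the first claim. The second follows because $\Delta_{t,r}(z)-J_z(\chi)=\mathbb EH(\pi_z)-\mathbb EH(\pi_z^\chi)$, and entropy is uniformly continuous on the simplex. ∎

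## 3 Computing the Learning Curve

For $0\prec Q\preceq\mathrm{Id}$, define
$$\mathcal K(Q)=\tfrac12\operatorname{tr}(Q-\mathrm{Id}-\log Q),\qquad\Phi_k(Q)=k\,\mathbb E_zJ_z(x^\top Qx)+\mathcal K(Q).$$

### 3.1 The total value of a sample

Stability can fail at a phase transition. We avoid this by exchanging labels for side information along an optimized path, on which optimality enforces stability.

**Theorem 3.1.** *For nearly orthogonal features and tame channels, $I_n=\min_Q\Phi_n(Q)+o(n)$.*

*Proof.* By (1), replacing $P$ by $\tilde P$ changes each side by at most $n\varepsilon'$. So assume the channels are $B$-regular. One label contributes at most $\log|\mathcal Y|$, so $I_n=\mathcal I(1,0)+O(\sqrt n)$.

Fix $\delta\in(0,1)$, put $b=B^4+2$, and define
$$J_z^\delta(\chi)=J_z(\chi)+\delta(\chi-\chi^2/2),\qquad G_z(r)=\max_{0\le\chi\le\|x\|^2}\big\{J_z^\delta(\chi)-r\chi/2\big\}.$$
By Lemma 2.3, $J_z^\delta$ is $\delta$-strongly concave with slopes in $[0,b/2]$. Hence $G_z$ is convex, $G_z'$ is $1/(4\delta)$-Lipschitz, and
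$$\min_{r\in\mathbb R}\{r\chi/2+G_z(r)\}=J_z^\delta(\chi),\quad\text{with a minimizer in }[0,b].\tag{9}$$

For $\tau\in[0,1]$, minimize over measurable functions $r$ to define
$$F(\tau)=\min_{0\le r\le b+1}\Big\{\mathcal I(1-\tau,\tau r)+\tau\int G_z(r(z))\,d\mu\Big\}.$$
The minimum is attained by weak compactness in $L^2(\mu)$: the first term depends continuously on the finite matrix $A_r$, and the second is convex and continuous. Also $F(0)=\mathcal I(1,0)$.

Fix $\tau\in(0,1)$ and a minimizer $r$. Write $t=1-\tau$ and $\chi=\chi_{t,\tau r}$. By (3), $r(z)$ attains the minimum in (9) for almost every $z$, since otherwise the objective could be lowered. By convexity, $\min(r,b)$ also attains (9), so by (3) it too is a minimizer. We may therefore assume $r\le b$. For this minimizer, (9) gives $G_z'(r(z))=-\chi(z)/2$.

For large $n$, the function $r+2s/\tau$ is admissible. Compare it with $r$, applying (3) in two steps of size $s$:
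$$0\le\frac s2\int(\chi+\chi_{t,\tau r+s})\,d\mu-s\int\chi\,d\mu+\frac{ns^2}{2\delta\tau}.$$
This says that $\rho(t,\tau r)\le s/(\delta\tau)\to0$. Thus the minimizers form a stable sequence.

For fixed $r$, the objective is differentiable in $\tau$, with derivative $O(n)$. So $F$ is $O(n)$-Lipschitz. Wherever $F$ is differentiable, its derivative equals that of the objective at a minimizer. By (2), the I-MMSE theorem and (9),
$$F'(\tau)=\int\big(-\Delta_{t,\tau r}+r\chi/2+G_z(r)\big)\,d\mu=\int\big(J_z^\delta(\chi)-\Delta_{t,\tau r}\big)\,d\mu.$$
Proposition 2.8 gives $\limsup_n|F'(\tau)|/n\le\delta$ for almost every $\tau$. By the reverse Fatou lemma, $|F(1)-F(0)|\le\delta n+o(n)$.

At the other endpoint there are no labels, and
$$\mathcal I(0,r)=\tfrac12\log\det(\mathrm{Id}+A_r)=\min_Q\big\{\tfrac12\operatorname{tr}(QA_r)+\mathcal K(Q)\big\},$$
with minimizer $Q=(\mathrm{Id}+A_r)^{-1}$. Exchanging the two minima and using (9),
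$$F(1)=\min_Q\Big\{\int J_z^\delta(x^\top Qx)\,d\mu+\mathcal K(Q)\Big\}.$$
This is within $\delta n$ of $\min\Phi_n$. Let $\delta\to0$. ∎

### 3.2 Predictions at individual points

Let $\pi_{k,z}$ be the Bayes predictive distribution of $y_z$ given $k$ labeled i.i.d. examples.

**Theorem 3.2.** *For nearly orthogonal features and tame channels, and any minimizers $Q_k$ of $\Phi_k$,*
$$\frac1n\sum_{k=0}^{n-1}\mathbb E_z\,W_1\big(\pi_{k,z},\ \pi_z^{\,x^\top Q_kx}\big)\to0.$$

*Proof.* Write $\Delta_t=\Delta_{t,0}$ and $j_t(z)=J_z(x^\top Q_{\lfloor tn\rfloor}x)$.

*Step 1: marginal contributions.* For a function $0\le w\le1$, let $\mathcal I[w]$ be the information in a Poisson sample of intensity $w\mu$. Let
$$\mathcal V[w]=\min_Q\Big\{\int wJ_z(x^\top Qx)\,d\mu+\mathcal K(Q)\Big\}.$$
Erasing the label at $z$ with probability $1-w(z)$ gives tame channels with scalar information $wJ_z$. So Theorem 3.1 gives $\mathcal I[w]=\mathcal V[w]+o(n)$ along any sequence of functions $w$.

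Fix $\gamma>0$ and $t\in(\gamma,1-\gamma)$. For any set $E$ of points, testing with $Q_{\lfloor tn\rfloor}$ gives
$$\mathcal V[t\pm\gamma1_E]-\mathcal V[t]\le\pm\gamma\int_Ej_t\,d\mu+O(1).$$
Additional observations only decrease marginal contributions, so
$$\mathcal I[t\pm\gamma1_E]-\mathcal I[t]\ge\pm\gamma\int_E\Delta_{t\pm\gamma}\,d\mu.$$
Since $E$ is arbitrary, both $\mathbb E_z(\Delta_{t+\gamma}-j_t)_+$ and $\mathbb E_z(j_t-\Delta_{t-\gamma})_+$ tend to zero. Now $\Delta_t$ lies between $\Delta_{t+\gamma}$ and $\Delta_{t-\gamma}$, whose difference integrates over $t$ to at most $2\gamma\log|\mathcal Y|$. Letting $\gamma\to0$,
$$\int_0^1\mathbb E_z|\Delta_t-j_t|\,dt\to0.\tag{10}$$

*Step 2: the form of the prediction.* Here "close" means that the error, averaged over $t$ and $z$, vanishes as $n\to\infty$ and then $\varepsilon\to0$. Couple $y$ and $\tilde y$ as in (1). Let $\mathcal O_t^+$ contain the Poisson sample with both sets of labels, together with $W=W_{\sqrt s}$.

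Let $S,\mathbf y,\tilde{\mathbf y}$ be the points and labels at $t=1$. Efficiency, applied to entropy, gives
$$\int_0^1\!\!\int H(y_z\mid\mathcal O(t,0))\,d\mu\,dt=H(\mathbf y\mid S),$$
$$\int_0^1\!\!\int H(y_z,\tilde y_z\mid\mathcal O_t^+)\,d\mu\,dt=H(\mathbf y,\tilde{\mathbf y}\mid S,W)\ge H(\mathbf y\mid S)-\frac{n\sqrt s}2,$$
where we used $I(\theta;W)\le n\sqrt s/2$. Passing to $\mathcal O_t^+$ therefore lowers the conditional entropy of $y_z$ by at most $\varepsilon'+\sqrt s/2$ on average. By Pinsker's inequality, the two predictions are close. The same holds for $\tilde y_z$, starting from the regular labels or from any observation intermediate between these and $\mathcal O_t^+$.

In the regular model, $\mathbb E_z\chi_{t,r}\in[0,1]$ is nonincreasing in a constant $r$. Hence $\int_0^{\sqrt s}\rho(t,r)\,dr\le s$. For each $t$, choose $r\le\sqrt s$ with $\rho(t,r)\le\sqrt s$. This sequence is stable. It is also intermediate, because $W_r$ can be generated from $W$ using independent noise. Apply Proposition 2.8 to it, and use that $y_z\ne\tilde y_z$ with average probability at most $\varepsilon$. We conclude that the prediction of $y_z$ from $\mathcal O(t,0)$ is $W_1$-close to $\pi_z^\chi$, for some $\chi=\chi(t,z)$.

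*Step 3: identifying the variance.* Comparing entropies shows that $J_z(\chi)$ is close to $\Delta_t(z)$, and hence to $j_t(z)$ by (10). Lemma 2.3 and Pinsker's inequality then let us replace $\chi$ by $x^\top Q_{\lfloor tn\rfloor}x$.

Finally, the Poisson sample size is within $n^{2/3}$ of $\lfloor tn\rfloor$ with probability tending to one. The conditional entropy of $y_z$ is bounded and monotone in the sample size. Its drop across such a window is therefore $O(n^{-1/3})$ on average over $t$. Pinsker's inequality transfers the result to fixed sample sizes. ∎

The Bayes risk for a bounded loss is the expectation of a Lipschitz function of $\pi_{k,z}$, so Theorem 3.2 determines it. For noiseless signs and $\|x\|=1$, the error at $z$ is
$$\frac1\pi\arcsin\sqrt{x^\top Q_kx}+o(1)$$
for all but a vanishing fraction of pairs $(k,z)$. Averaging over $k$ leaves room for jumps in the learning curve. We also obtain the distributional Shapley value: $\nu(z)=\frac1n\sum_{k<n}J_z(x^\top Q_kx)+o(1)$ in $L^1(\mathcal D)$.

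## 4 Case Study: Beyond Gaussian Inputs

**The covariance gives only an upper bound.** Let $\|x\|=1$ and fix the channel. Its function $J$ is a uniform limit of concave functions. For nearly orthogonal features, Theorem 3.1 and Jensen's inequality give
$$I_n\le\min_Q\big\{nJ(\mathbb E\,x^\top Qx)+\mathcal K(Q)\big\}+o(n).\tag{11}$$
Equality holds when quadratic forms in $x$ concentrate, as they do for normalized Gaussian features. For isotropic features, the right side is $\min_\chi\{nJ(\chi)+\frac d2(\chi-1-\log\chi)\}$, the Gaussian-prior formula of [BKM+19].

The inequality can be strict. For noiseless signs, the predictive probability at $\chi=\frac12$ is uniform on $[0,1]$, so $J(\frac12)=\frac12$. Draw $x$ uniformly from the unit sphere of one of two equally likely orthogonal subspaces, of dimensions $\lceil\alpha n\rceil$ and $n^2$. Test $Q=\alpha\,\mathrm{Id}$ on the first and $Q=\mathrm{Id}$ on the second. This bounds $\limsup I_n/n$ by a quantity tending to $\frac12\log2<0.35$ as $\alpha\to0$.

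In (11), on the other hand, $\mathcal K(Q)\ge\frac14\|Q-\mathrm{Id}\|_F^2$ forces the minimizer to have $\|Q-\mathrm{Id}\|_F=O(\sqrt n)$. Then $\mathbb Ex^\top Qx\ge\frac12-o(1)$, and the Gaussian prediction is at least $n/2-o(n)$.

**Real-valued labels.** When $\|x\|=1$, Theorem 3.1 holds, with an infimum, for every fixed channel with $I(u;y)<\infty$ for $u\sim N(0,1)$. Choose a finite quantization $\bar y$ of $y$ with $I(u;y\mid\bar y)\le\varepsilon$. By the chain rule and conditional independence, quantizing lowers $I_n$ by at most $n\varepsilon$ and $J$ by at most $\varepsilon$. The quantized channel is tame.

**Kernels with large eigenvalues.** Suppose $x=(x_0,x_1)$, where $x_0$ has dimension $d_0=o(n)$ and $x_1$ is nearly orthogonal. Fix a Lipschitz channel on $\mathcal Y$. Let $\Phi_n^{\theta_0}$ be the functional for features $x_1$ and channels $P(\cdot\mid\langle\theta_0,x_0\rangle+u)$. Then
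$$I_n=\mathbb E_{\theta_0}\min_Q\Phi_n^{\theta_0}(Q)+o(n).$$
To see this, note that the shifted channels are uniformly Lipschitz. Theorem 3.1 holds along every sequence of values of $\theta_0$, and hence uniformly in $\theta_0$. It remains to show that $I(\theta_0;\mathbf y\mid S)=o(n)$. Labels generated from $\theta_0+\sigma g$ can be coupled to differ from the true ones with probability $O(\sigma)$ each. By Fano's inequality,
$$I(\theta_0;\mathbf y\mid S)\le I(\theta_0;\mathbf y\mid S,\theta_1)\le\tfrac{d_0}2\log(1+\sigma^{-2})+O\big(n\sigma\log(1/\sigma)\big).$$
Let $n\to\infty$ and then $\sigma\to0$.

This covers kernels on $\{\pm1\}^p$ given by a fixed polynomial in $\langle z,z'\rangle/p$, with nonnegative coefficients summing to one, at $n=\Theta(p^k)$. Take $x_0$ to be the Fourier features of degree below $k$. The remaining eigenvalues are $O(p^{-k})$, and hypercontractivity gives $\kappa=O(1/n)$.

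**The fourth-moment condition cannot be dropped.** Let $x$ be uniform on $n$ orthonormal vectors, with noiseless signs. Then $K=\kappa=1$, and $I_n/n\to(1-1/e)\log2<0.44$. Concavity and monotonicity give $J(\chi)\ge\min(\chi,\frac12)$. The formula would therefore give at least $\min(\frac12,\frac12\log3)=\frac12$ per label.

## 5 Discussion

Fixing the point and averaging over the data set removes the need for a model of the inputs. For nearly orthogonal features, all that a sample reveals about a typical test label is summarized by one number, $x^\top Q_kx$. The global minimum of $\Phi_k$ selects this number even when there are several stationary points.

The argument has limits. It uses the Gaussian prior in an essential way, and it assumes that the learner knows the channel. We have not derived a convergence rate. The result is also information-theoretic: it leaves open when an efficient algorithm can reach the predicted error.

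## A The Scalar Experiment

*Proof of Lemma 2.3.* Let $\omega_q$ be a Brownian motion, and put
$$p(q,\omega)=\mathbb E\,P_z\big(\cdot\mid\omega+\sqrt{\|x\|^2-q}\,g\big).$$
Then $p(q,\omega_q)$ is a bounded continuous martingale, with the law of $\pi_z^\chi$ at $q=\|x\|^2-\chi$. Up to an additive constant, $J_z(\chi)$ is its expected entropy. This gives continuity, monotonicity and the relative entropy identity.

For regular channels, Itô's formula gives
$$J_z'(\chi)=\tfrac12\,\mathbb E\sum_y\frac{(\partial_\omega p_y)^2}{p_y}(q,\omega_q).$$
This is at most $B^4/2$, since $|\mathcal Y|\le B$. Both $p_y$ and $\partial_\omega p_y$ are martingales, and $(a,b)\mapsto b^2/a$ is convex for $a>0$. So the right side is nondecreasing in $q$, and $J_z$ is concave. ∎

## B Concentration of the Information Density

*Proof of (5).* Write $\mathcal O=(S,\mathbf y,W)$. By Bayes' rule,
$$\iota_A=\log\frac{p(W'\mid\theta)}{p(W'\mid W)}+\log p(\mathbf y\mid S,W)-\log p(\mathbf y\mid S,W,W').$$
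By Hölder's inequality, it suffices to prove the bound for each term.

Let $\Sigma=\operatorname{Cov}(\theta\mid W)$, and let $\lambda_j$ be the eigenvalues of $sA^{1/2}\Sigma A^{1/2}$. In that eigenbasis, the centered first term has the law of $\sum_jc_jg_jg_j'$, where $c_j^2=\lambda_j/(1+\lambda_j)$. Its moment generating function is $\prod_j(1-\lambda^2c_j^2)^{-1/2}$. The bound follows from $c_j^2\le1$ and $\sum_jc_j^2\le n$.

The other two terms have the same form,
$$L=\log\mathbb E_\xi\prod_iP_{z_i}\big(y_i\mid\langle\bar\theta+\xi,x_i\rangle\big).$$
Here $\bar\theta$ is the conditional mean of $\theta$ given the Gaussian observations, and $\xi$ is a centered Gaussian with deterministic covariance. Given $(\theta,\bar\theta)$, the labeled points form a Poisson process of mass at most $n$. Adding or replacing one of them changes $L$ by at most $\log B$.

Condition further on their number $N$. McDiarmid's inequality bounds the centered log moment generating function by $CN\lambda^2$, and the conditional mean is $(\log B)$-Lipschitz in $N$. For an independent copy $N'$,
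$$\mathbb E\cosh\big(a(N-N')\big)\le e^{2n(\cosh a-1)}.$$
Symmetrization and Cauchy–Schwarz therefore give the bound $Cn\lambda^2$ for $|\lambda|\le c$, conditionally on $(\theta,\bar\theta)$.

It remains to control $\mathbb E[L\mid\theta,\bar\theta]$. Since $\log P_z$ is $B^2$-Lipschitz, moving $\bar\theta$ by $v$ changes this mean by at most
$$B^2\int|\langle v,x\rangle|\,d\mu\le B^2\sqrt{Kn}\,\|v\|.$$
Moving $\theta$ by $v$ affects only the law of the labels. Under an optimal coupling, at most $B^2\sqrt{Kn}\,\|v\|$ labels change in expectation. So the conditional mean is an $O(\sqrt n)$-Lipschitz function of the Gaussian vector $(\theta,\bar\theta)$, whose covariance is at most $2\,\mathrm{Id}$. Gaussian concentration completes the proof. ∎
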